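\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\title{The Werewolf Game without the Honesty Rule:\\ Asymptotic Bounds on the Value of a Prophet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Werewolf Game with $n$ players, $m$ werewolves and one prophet, in which messages and votes are simultaneous and public and roles are never disclosed. Wang computed the prophet's best revelation time under two restrictions: an honesty rule, which prevents impersonation of the prophet, and random voting until the revelation. We remove both for large $n$. If $m=o(n)$, the citizens can win with probability at least $2/(2+\ln 3)-o(1)\approx0.645$, however the werewolves lie. If also $m/\sqrt n\to\infty$, then no strategy guarantees more than $2/3+o(1)$, even when impersonation is impossible, and strategies of Wang's form guarantee at most $1/e+o(1)\approx 0.368$. Without the honesty rule, the citizens can also keep their winning probability bounded away from zero when $m/n$ tends to a limit below $1/(2e)$. The main tools are a rule for picking out the prophet among impostors and a volunteering scheme that hides him while he works.
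\end{abstract}

\section{Introduction}

\subsection{Game Description}
In the \textit{Werewolf Game}, or \textit{Mafia Game}, a few werewolves who know one another hide among citizens who know only their own roles. The werewolves remove one player each night, and a general vote removes one each day. One citizen, the prophet, can learn each night whether a player of his choice is a werewolf.

When all speech is public, this knowledge is hard to use. A prophet who speaks can be killed the next night. He may also not be believed, because every werewolf can pose as the prophet at the same moment. We show that in large games with a vanishing proportion of werewolves, the second difficulty costs the citizens very little once the werewolves are numerous enough to defeat random voting.

\subsection{Literature Review}
\textit{Braverman} et al.\ (2008) proved that without a prophet the game is balanced when $m$ has order $\sqrt n$. This case was developed by \textit{E.~Yao} (2008) and \textit{Migda\l} (2010), and in a variant with individual payoffs by \textit{Knight} (2026). With one prophet and $m=\rho n$, \textit{Braverman} et al.\ showed that the citizens' winning probability is bounded away from zero for $\rho<1/49$ and tends to $1$ as $\rho\to0$. Their strategy uses private messages, anonymous ballots and the disclosure of roles at death. In particular, the prophet proves his identity by being voted out.

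\textit{Wang} (2024), whose model we use, allows none of these three devices. That paper assumes an \textit{honesty rule} under which the prophet cannot be impersonated, and fixes the vote to be random until he speaks. Its main result is a recursion for his best revelation time, offered as a Perfect Bayesian Equilibrium (PBE) that maximizes the citizens' winning probability. It asks whether, without the honesty rule, anything does better than ignoring all reports and voting at random. Related work includes \textit{Bi and Tanaka} (2016), on werewolves who never pose as the prophet, and the simulations of rival claimants by \textit{J.~Yao} (2026).

Several ideas below are borrowed. From \textit{Braverman} et al.\ we take the modulus rule for random voting, the imitation of villagers by werewolves, and the observation that the prophet's useful product is a set of verified citizens. Our notion of value is the team-maxmin value of \textit{von Stengel and Koller} (1997); see \textit{Carminati} et al.\ (2024) for such values in hidden-role games. Chains of endorsements are familiar from the knights-and-spies problem (\textit{Wildon}, 2010). There most informants are truthful, whereas here only one is. Steering an opponent's beliefs by type-dependent lotteries goes back to \textit{Aumann and Maschler} (1995).

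\subsection{Main Results}
Let $V(n,m)$ be the largest winning probability that the citizens can guarantee with one prophet and no honesty rule. Let $V^H(n,m)\ge V(n,m)$ be the same quantity when the prophet cannot be impersonated. Section 2 gives the exact rules. Throughout, $m=m(n)\geq1$ and $n\to\infty$.

\begin{theorem}\label{main}
If $m=o(n)$, then
\[
\liminf V(n,m)\ \ge\ \frac{2}{2+\ln 3}=0.6454\ldots
\]
\end{theorem}

\begin{theorem}\label{linear}
If $m/n\to\rho<1/(2e)=0.1839\ldots$, then
\[
\liminf V(n,m)\ \ge\ \frac{1-2e\rho}{e^2(1-\rho)}>0 .
\]
\end{theorem}

\begin{theorem}\label{upper}
Suppose that $m=o(n)$ and $m/\sqrt n\to\infty$.
\begin{enumerate}
\item[(a)] $\limsup V^H(n,m)\le 2/3$.
\item[(b)] Under the honesty rule, a strategy that uses random voting until the prophet identifies himself guarantees at most $1/e+o(1)$, whatever his checks, his timing and the later play.
\end{enumerate}
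\end{theorem}

Table 1 compares the strategies. In its range, ours is asymptotically within $0.022$ of optimal with or without the honesty rule, so that rule is worth at most $0.022$ to the citizens. This answers Wang's question for large games, and shows that Wang's strategy does not maximize the winning probability there even when the rule holds. We do not determine the exact limit, and we make no assertion about small games.

\begin{table}[ht]
\centering
\caption{Asymptotic guarantees for the citizens when $\sqrt n\ll m\ll n$}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Strategy} & \textbf{Honesty rule} & \textbf{Guarantee}\\ \hline
Random voting throughout & irrelevant & $0$\\ \hline
Random voting, best revelation time & assumed & at most $0.368$\\ \hline
Volunteer strategy (Section 4.4) & not needed & at least $0.645$\\ \hline
Any strategy & allowed & at most $2/3$\\ \hline
\end{tabular}
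\end{table}

\section{Background of the Werewolf Game}

\subsection{Roles and Gameplay Process}
The players carry fixed serial numbers $1,\dots,n$. A uniformly random assignment makes $m$ of them werewolves, one the prophet and the rest villagers. The prophet and the villagers are the \textit{citizens}. Everyone knows his own role, and the werewolves know the set $W$ of werewolves.

A round is a night followed by a day. At night the werewolves choose any living player as their \textit{victim}, possibly one of themselves. Meanwhile the prophet, if alive, may check whether one living player belongs to $W$. The victim is then removed. By day the living players simultaneously announce one message each, from a fixed finite set with at least $5^n$ elements. They then vote simultaneously and openly, and a player with the most votes is removed, ties being broken at random. The \textit{public history} records all messages, votes and removals, but no roles. A group wins when the other is extinct.

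We model the honesty rule by allowing the prophet, and nobody else, to \textit{sign} a message. Wang words the rule as a ban on false statements and uses it to exclude impersonation. A ban that also stopped werewolves from denying their role would make the game trivial.

Random voting is implemented by the \textit{modulus rule}. Each citizen announces a uniformly random residue modulo the number of living players. The sum of all announcements, with malformed ones read as $0$, designates a living player, and the citizens vote for him. Since announcements are simultaneous, this player is uniform whatever the werewolves say. Theorem~\ref{upper}(b) concerns all strategies that follow this rule as long as no message has been signed and nobody has been seen to depart from the rule.

\subsection{Value and Equilibrium}
We treat the werewolves as one player. The citizens agree on a profile $\sigma$ of behavior strategies before the roles are dealt, and they randomize independently. A villager's action probabilities depend on his serial number and the public history. The prophet's may also depend on his checks and their results. By Kuhn's theorem, remembering private coin tosses would add nothing. We put
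\[
V(n,m)=\max_\sigma\min_\pi\PP_{\sigma,\pi}(\text{the citizens win}),
\]
where $\pi$ ranges over the werewolves' strategies. We define $V^H$ in the same way with signatures allowed. The following standard argument, given in the Appendix, makes our bounds on $V$ and $V^H$ statements about equilibria.

\begin{claim}\label{pbe}
With or without the honesty rule, the value is the largest winning probability of the citizens in a PBE.
\end{claim}

\subsection{Conventions}
``With high probability'' (w.h.p.) means with probability $1-o(1)$, uniformly over the strategies of the opposing group. For lower bounds we fix $W$ and a pure strategy of the werewolves, so that their actions are functions of the public history. If the last werewolf dies early, the citizens have won, but for the analysis we let play continue, with a victim still chosen each night.

We use Doob's inequality in the following form. If a martingale starts at $0$ and has at most $n$ steps, each of conditional variance $O(s^2)$, then its largest absolute value has expectation $O(s\sqrt n)$.

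Write $N_t=n-2t$ for the number of players after $t$ rounds, and $g_t=\prod_{s<t}(1-1/N_s)$. For fixed $x\in(0,1)$ let $T_x=\lfloor(1-x^2)n/2\rfloor$, so that $N_{T_x}=x^2n+O(1)$. Comparison with integrals gives, uniformly for $t\le T_x$,
\begin{equation}\label{sums}
g_t=\sqrt{\frac{N_t}{n}}+o(1),\qquad
\sum_{s<T_x}\frac1{N_s}=\ln\frac1x+o(1),\qquad
\sum_{s<T_x}\frac1{g_s}=(1-x+o(1))n .
\end{equation}

\section{Game without a Prophet}
We need one estimate for the play after the prophet's death. It is a quantitative form of a result of \textit{Braverman} et al. A werewolf \textit{imitates} if by day he uses the villager strategy of his serial number.

\begin{claim}\label{noprophet}
Suppose that at nightfall there are $N$ living players, that $M\ge1$ werewolves are uniformly placed among them given the public history, and that the living citizens act on the public history alone. If the werewolves imitate and kill uniformly random citizens, then the citizens win with probability at most $3\sqrt N/M$.
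\end{claim}

\begin{proof}
Given the public history and the successive numbers of werewolves, the placement stays uniform. Indeed, the law of the daytime actions does not depend on it, and a given victim is equally likely under all placements that make him a citizen.

Number the coming votes $t=0,1,\dots$. If vote $t$ takes place, it involves $k_t=N-1-2t\ge2$ players. If $M_t$ of them are werewolves, it removes a werewolf with probability $M_t/k_t$. Put $\gamma_t=\prod_{s<t}(1-1/k_s)$. Then $M_t/\gamma_t$, stopped when the game ends, is a martingale with mean $M$. Its increment at vote $t$ has variance at most
\[
\frac{M\gamma_t}{k_t\gamma_{t+1}^2}\le 2M\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big).
\]
Telescoping $(1-1/k)^2\ge(k-2)/k$ over the factors with $k\ge3$, and allowing one factor with $k=2$, shows that all these $\gamma_t$ are at least $1/\sqrt{2N}$. The total variance is therefore at most $3M\sqrt N$. The citizens win only if the martingale ends at $0$, so Chebyshev's inequality finishes the proof.
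\end{proof}

This gives the first row of Table 1.

\section{Game with a Prophet}

\subsection{Upper Bounds under the Honesty Rule}
Fix a strategy of the citizens. Call the werewolves' play \textit{blind} if they imitate and choose victims using only the public history and fresh randomness. Blind werewolves may kill one another. Let $C_t$ be the number of players who are alive after round $t$ and have been checked.

\begin{claim}\label{blind}
Assume the hypotheses of Theorem~\ref{upper} and fix $c>0$. Let the werewolves play blindly through round $\tau$, a stopping time of the public history. Let $E$ be the event that the prophet is dead after round $\tau$ and $N_\tau-2C_\tau\ge cn$. Then the werewolves can continue so that $\PP(E\text{ and the citizens win})=o(1)$.
\end{claim}

\begin{proof}
Given $W$ and the public history through round $\tau$, the werewolves use a continuation that is optimal if all living citizens are villagers. The seat and the checks of a dead prophet have no further effect on the citizens' play. On $E$, this continuation is therefore at least as good as any other, including one chosen with knowledge of those checks.

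It thus suffices to analyze the following continuation on $E$. The werewolves keep imitating. For $C_\tau$ rounds they kill the lowest-numbered living checked player, or the lowest-numbered living player if there is none. At least $cn$ players then remain, none of them checked. From then on they play as in Claim~\ref{noprophet}.

Condition on the prophet's seat, and expose the group of each other player when he is first checked or removed. Until those $C_\tau$ rounds are over, play depends on $W$ only through the exposed information. So the groups, in order of exposure, may be read from a uniformly random sequence of $m$ werewolves and $n-1-m$ villagers. Moreover, given everything exposed, the remaining werewolves are uniformly placed among the unexposed players.

By Chebyshev's inequality, the last $\lceil cn\rceil$ terms of the sequence contain at least $cm/2$ werewolves w.h.p. On $E$, these terms are still unexposed at the end of the $C_\tau$ rounds, when the unexposed players are exactly the living ones. So the werewolves have not died out, and Claim~\ref{noprophet} bounds the citizens' remaining chance by $6\sqrt n/(cm)=o(1)$.
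\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
(a) Fix $x\in(2/3,1)$ and let $\tau=T_x$. Through round $\tau$ the werewolves imitate and choose each victim uniformly among all living players. The prophet survives with probability at most $g_\tau=x+o(1)$. Each night adds at most one checked player, so
\[
C_{t+1}\le(1-1/N_t)(C_t+1)+\xi_t ,
\]
where the $\xi_t$ are martingale differences bounded by $1$. Divide by $g_{t+1}$ and sum. By \eqref{sums} and Doob's inequality, w.h.p.
\[
C_\tau\le g_\tau\sum_{t<\tau}\Big(\frac1{g_t}+\frac{\xi_t}{g_{t+1}}\Big)\le\big(x(1-x)+o(1)\big)n .
\]
Then $N_\tau-2C_\tau\ge(x(3x-2)-o(1))n$. By Claim~\ref{blind}, the werewolves can hold the citizens to $x+o(1)$. Let $x\downarrow2/3$.

(b) Fix $x\in(e^{-1/2},1)$. The werewolves begin as in (a). If the first signed message appears on a day $t\le T_x$, they kill its sender the next night, if he is still alive, and we set $\tau=t+1$. Otherwise $\tau=T_x$. This play is blind.

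Before the first signature, every removal is uniform among the living. Such a removal changes the checked fraction of the living by $O(1/n)$, with conditional mean zero. The check in round $t+1$ raises it by at most $1/N_t$. By \eqref{sums} and Doob's inequality, w.h.p.\ the fraction stays below $\ln(1/x)+o(1)$ throughout this period. The few remaining moves through round $\tau$ change it by $O(1/n)$. Since $\ln(1/x)<1/2$, we have $N_\tau-2C_\tau\ge cn$ w.h.p.\ for some $c>0$.

The prophet is alive after round $\tau$ only if he has survived $2T_x$ uniform removals. This has probability at most $N_{T_x}/n=x^2+o(1)$. Apply Claim~\ref{blind} and let $x\downarrow e^{-1/2}$.
\end{proof}

\subsection{Recognizing the Prophet without the Honesty Rule}
From now on there are no signatures. The citizens aim to compute from the public history a set $G$ of living players, and then to \textit{protect} it: they always vote for the lowest-numbered living player outside $G$.

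\begin{claim}\label{finish}
If, just before a vote, $G$ consists of citizens and contains more than half of the living players, then protecting $G$ wins.
\end{claim}

\begin{proof}
The citizens carry the vote and remove a player outside $G$. The next night removes at most one member of $G$, so $G$ is again a strict majority at the next vote. The players outside $G$ therefore die out first.
\end{proof}

To find $G$, the citizens fix a day for reports. On that day, each player $i$ who says he is the prophet announces a set $S_i$ of players whom he endorses as citizens. Call such a player a \textit{reporter}. Villagers do not report.

\medskip
\noindent\textbf{Chain rule.} Start at the lowest-numbered reporter. From reporter $i$, move to the lowest-numbered reporter in $S_i$ who has not yet been visited. If there is none, stop and select $i$.

\begin{claim}\label{chain}
Let $P$ be a set of reporters who endorse no reporter outside $P$. If the chain rule selects $c\notin P$, then it also selects $c$ when the reports of $P$ are deleted, and $S_c\cap P=\varnothing$.
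\end{claim}

\begin{proof}
A chain that enters $P$ never leaves it. So this chain avoids $P$, and deleting $P$ changes none of its steps. It stops at $c$ while all of $P$ is unvisited, so $S_c\cap P=\varnothing$.
\end{proof}

For example, let werewolves $2,5,7$ report, and suppose their reports alone produce the chain $2\to5\to7$. The prophet endorses none of them. By Claim~\ref{chain}, he is selected whenever he belongs to $S_7$. The werewolves must therefore leave him out of one particular set, which they write before hearing him. Having many impostors does not give them many guesses.

\subsection{A Linear Number of Werewolves}

\begin{proof}[Proof of Theorem~\ref{linear}]
Fix $x\in(2\rho,1/e)$ and $\eta>0$ with $x^2-2\rho x-2\eta>0$, and put $T=T_x$. For $T$ rounds the citizens follow the modulus rule. The prophet secretly orders all players uniformly at random. Each night he checks the first living unchecked player in this order, himself included. On day $T+1$, if he is alive and has checked every living player, he reports the set of living citizens. Reports naming fewer than $(x^2-\rho x-\eta)n$ living players are discarded. The citizens apply the chain rule to the rest and protect the selected set.

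Suppose for the moment that the designated player is removed each day regardless of the votes. The number $M_t$ of werewolves after round $t$ then satisfies $M_{t+1}\le(1-1/N_t)M_t+\xi_t$, with martingale differences $|\xi_t|\le1$. By \eqref{sums} and Doob's inequality, w.h.p.
\begin{equation}\label{wolves}
M_t\le\big(\rho\sqrt{N_t/n}+\eta/2\big)n\qquad\text{for all }t\le T .
\end{equation}
We have $\rho y+\eta<y^2/2$ for all $y\in[x,1]$. So under \eqref{wolves} the citizens are a strict majority at every vote through day $T+1$, and the designated player really is removed. Hence \eqref{wolves} holds w.h.p.\ in the actual game.

Let $h$ be the public history through night $T+1$. The prophet has behaved in public like a villager. Thus, given $W$, his seat, his secret order and $h$ are independent. For the analysis, let his schedule of checks run on after his death. Condition on $h$. By symmetry, at every step the checked living players form a uniform subset of the living, given their present and past numbers. So each removal changes the checked fraction by $O(1/n)$, with conditional mean zero. The check in round $t+1$ raises it by $1/N_t$ unless it has reached $1$, where it stays. As $\sum_{t<T}1/N_t\to\ln(1/x)>1$, Doob's inequality shows that w.h.p.\ the schedule covers every living player by round $T$. In that case, under \eqref{wolves}, a living prophet makes a report that is not discarded.

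Now fix $h$ satisfying \eqref{wolves}. It determines the werewolves' reports. Let $S^*$ be the set that the chain rule selects from those not discarded, or the set of all living players if there are none. Then $S^*$ contains at least $(x^2-2\rho x-2\eta)n$ living citizens. If the prophet is one of them and reports, he is selected by Claim~\ref{chain}, and the citizens win by Claim~\ref{finish}. His seat is uniform among the $n-m$ citizens, so
\[
V(n,m)\ge\frac{x^2-2\rho x-2\eta}{1-\rho}-o(1).
\]
Let $\eta\downarrow0$ and $x\uparrow1/e$.
\end{proof}

\subsection{The Volunteer Strategy}
Random voting wastes checked players and may remove the prophet. We avoid both losses by letting players volunteer to be voted out or to be checked. The prophet never volunteers to be voted out. He volunteers for the checked set at a rate that makes the werewolves indifferent between attacking its newest members and searching for him outside it.

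Assume $m=o(n)$ and fix $\eps\in(0,1/100)$. Implied constants may depend on $\eps$, and $n$ is large. Put $R=1+\eps$ and
\[
\ell=\Big\lceil\sqrt{n(m+\sqrt n)}\Big\rceil,\quad z=\lfloor\eps n\rfloor,\quad a_0=\lfloor\eps n/10\rfloor,\quad b_0=n-2z-a_0-\ell .
\]
Then $m+\sqrt n=o(\ell)$ and $\ell=o(n)$.

To define the prophet's rate, consider
\[
r=v\Big(\big(R+\tfrac12\big)e^{2-2/v}-\tfrac12\Big),\qquad v\ge v_0:=\frac{2}{2+\ln(1+2R)} .
\]
Here $r=0$ at $v=v_0$, $r=R$ at $v=1$, and $dr/dv=(2r+(1+r)v)/v^2>0$. Let $v(r)$, $r\ge0$, be the smooth increasing inverse, and set
\[
q(r)=\frac{2rv}{2r+(1+r)v}.
\]
Then
\begin{equation}\label{ode}
2r\,v'=qv,\qquad (1+r)\,v'=v-q .
\end{equation}
Since $1/q=1/v+1/2+1/(2r)$, the function $q$ is increasing, with $0<q<1$ on $(0,R]$.

\medskip
\noindent\textbf{Stage 1: a secret sample.} The prophet draws a uniformly random set $Z$ of $z$ players. He checks its members during the first $z$ nights, skipping any who are dead. On these $z$ days all citizens send a fixed message and vote for the lowest-numbered living player.

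\medskip
\noindent\textbf{Stage 2: volunteering.} The living players are divided by serial number into sets $A$, $B$, $L$ of sizes $a_0$, $b_0$, $\ell$. Members of $A$ are to be checked, members of $L$ are to be voted out, and $B$ is the reserve. Removed players are deleted from these sets. Two public counters start at $(a,b)=(a_0,b_0)$. Each round that begins with $r=a/b<R$ is played as follows, with $q=q(r)$.
\begin{enumerate}
\item Call a member of $A$ \textit{pending} if he is unchecked and is not the prophet. At night the prophet checks a pending player, if there is one.
\item By day each member of $B$ announces one of three messages, with the probabilities below, and moves to the set he names. Any other message counts as ``stay''. Citizens outside $B$ send a fixed message.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & ``join $A$'' & ``join $L$'' & ``stay''\\ \hline
Villager & $1/b$ & $1/b$ & $1-2/b$\\ \hline
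Prophet & $q/b$ & $0$ & $1-q/b$\\ \hline
\end{tabular}
\end{center}
\item If the night's victim was in $L$, the citizens vote for the lowest-numbered member of $A$. Otherwise they vote for the lowest-numbered member of $L$. If the required set is empty, they abandon the plan.
\item Let $\kappa=1$ if the victim was in $B$, and $\kappa=0$ otherwise. The counters become
\begin{equation}\label{counters}
a_+=a+\kappa,\qquad b_+=b-2-\kappa .
\end{equation}
\end{enumerate}

\noindent\textbf{Stage 3: reports.} Reports are made in the first round that begins with $a\ge Rb$. A report now consists of a set $S_i$ of endorsed living players and a set $F_i$ of at most $\ell$ suspects. The prophet endorses the living citizens in $Z$. His suspects are the members of $A$ whom he does not know to be citizens. If there are more than $\ell$ of these, he makes no report.

Start with $U$ equal to the set of living players. Call reporter $i$ \textit{eligible} for $U$ if $|S_i\cap U|\ge\eps|U|/2$. While $|U|>\ell$ and some reporter is eligible, apply the chain rule to the eligible reporters, \textit{accept} the selected reporter $c$, and replace $U$ by $U\setminus S_c$. Finally, the citizens protect
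\[
G=A\setminus\bigcup_{c\text{ accepted}}F_c .
\]
Each acceptance multiplies $|U|$ by at most $1-\eps/2$. So at most $K=\lceil(2/\eps)\ln(n/\ell)\rceil$ reporters are accepted, and $K\ell=o(n)$. Accepting some impostors is therefore harmless, provided that the prophet is accepted too.

\subsection{Analysis of the Volunteer Strategy}
We first record some consequences of \eqref{counters}. At the start of each round of Stage 2, and of the reporting round, exactly $a+b+\ell$ players are alive. The ratio $r$ increases. We always have $a\ge a_0$ and $b\ge a_0/R-3$, so both counters have order $n$, and the citizens carry every vote in Stages 1 and 2. If Stage 2 is completed, it ends with $R\le r\le R+O(1/n)$. Its length $T$ then satisfies $a_0+T\ge b_0-3T$, so $T\ge n/5$.

Let $h$ be the public history up to the moment just before the reports, or up to abandonment. Let $\QQ$ be its law if the prophet behaved as a villager. The \textit{weight} $\omega_j(h)$ of player $j$ is the product, over the messages he sent as a member of $B$, of the prophet's probability divided by the villager's. The prophet's public behavior differs from a villager's only in these messages. Hence, for $j\notin W$,
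\begin{equation}\label{change}
\PP(h,\ \text{the prophet is }j)=\frac{\omega_j(h)\,\QQ(h)}{n-m}.
\end{equation}
That behavior also ignores $Z$, so $Z$ is independent of $h$ and the prophet's seat jointly.

All members of $B$ have a common weight $w$. It starts at $1$ and in each round increases to
\[
w_+=w\,\frac{b-q}{b-2}.
\]
A player who joins $A$ in that round keeps the weight $qw$, and one who joins $L$ has weight $0$. Since $w_+b_+\le wb$, we have $w\le b_0/b$. Thus all weights are $O(1)$.

Let $\alpha_t$ and $\lambda_t$ count the players who join $A$ and $L$ in the first $t$ rounds of Stage 2, and put $\Delta_t=|\alpha_t-t|+|\lambda_t-t|$. Call $h$ \textit{regular} if $\Delta_t\le\ell/4$ after every completed round. The next two claims are proved in the Appendix.

\begin{claim}\label{regular}
Under both $\QQ$ and $\PP$, the history is regular w.h.p. In a regular history the plan is not abandoned, and $|A|$ differs from $a$ by at most $\ell/4$ after every round of Stage 2.
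\end{claim}

\begin{claim}\label{backlog}
The probability that the prophet is alive on the reporting day but makes no report is $o(1)$.
\end{claim}

The main step bounds the weight that the werewolves can destroy, however they choose their victims.

\begin{claim}\label{survival}
If the plan is not abandoned in $h$, then the players removed in $h$ have total weight at most $(1-v_0+3\eps)n$.
\end{claim}

\begin{proof}
The players who were never in $B$ have weight $1$, and there are $n-b_0\le2.1\eps n+\ell$ of them. From now on we count only the others.

Both $q$ and $w$ increase with time, so in any round every player who has joined $A$ so far has weight at most the current $qw$. A round with $\kappa=1$ removes one member of $B$ and one of $L$. A round with $\kappa=0$ removes one member of $A$ and one of $L$. The weight removed in a round is therefore at most
\begin{equation}\label{loss}
w\big(q+\kappa(1-q)\big).
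\end{equation}

Consider the potential $\Psi=wb\,(1-v(r))$. From \eqref{counters},
\[
w_+b_+=w(b-q-\kappa)+O(1/n),\qquad
r_+-r=\frac{2r+\kappa(1+r)}{b}+O(1/n^2).
\]
Taylor's formula and \eqref{ode} give, with $v=v(r)$,
\[
v(r_+)=v+\frac{qv+\kappa(v-q)}{b}+O(1/n^2).
\]
It follows that
\begin{align*}
\Psi-\Psi_+&=w\big[(q+\kappa)(1-v)+qv+\kappa(v-q)\big]+O(1/n)\\
&=w\big(q+\kappa(1-q)\big)+O(1/n).
\end{align*}
This matches \eqref{loss}. The potential starts at no more than $b_0(1-v_0)$. It ends at $O(1)$, because $v(R)=1$. So the weight removed in Stage 2 is at most $(1-v_0)n+O(1)$. The night before the reports removes a further $O(1)$.
\end{proof}

\begin{claim}\label{accept}
The probability that the prophet reports but is not accepted is $o(1)$.
\end{claim}

\begin{proof}
Run the acceptance procedure on the werewolves' reports alone. It produces sets $U_0\supset\dots\supset U_k$ with $k\le K$. Since announcements are simultaneous, these sets are determined by $h$. Let $X=U_k$ if $|U_k|\le\ell$, and $X=\varnothing$ otherwise. By \eqref{change} and the bound on the weights, the prophet lies in $X$ with probability $O(\ell/n)=o(1)$.

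The set $Z$ is independent of $h$. For each $i$ with $|U_i|>\ell$, Chebyshev's inequality gives $|Z\cap U_i|\ge3\eps|U_i|/4$, except with probability $O(1/\ell)$. We have $K=O(\log n)$ and $m=o(\ell)$. So w.h.p.\ a reporting prophet is eligible for all these $U_i$.

Suppose that he is eligible for them all, lies outside $X$, and is never accepted. By Claim~\ref{chain} and induction on $i$, the actual procedure then passes through the same sets $U_0,\dots,U_k$, and none of the $k$ reporters accepted on the way endorses him. Hence he belongs to $U_k$. As he is outside $X$, we have $|U_k|>\ell$. The run without him thus stopped because no werewolf was eligible for $U_k$. He is then the only eligible reporter and is accepted, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{change} and Claims~\ref{regular} and~\ref{survival}, with probability at least $v_0-3\eps-o(1)$ the history is regular and the prophet is alive on the reporting day. By Claims~\ref{backlog} and~\ref{accept}, we lose only $o(1)$ by also requiring that he reports and is accepted. His suspects include every werewolf in $A$, so $G$ then consists of citizens.

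On that day $N=a+b+\ell-1$ players are alive, and $|G|\ge a-(K+1)\ell$. Since $a\ge(1+\eps)b$,
\[
2|G|-N\ge\eps b-(2K+3)\ell>0 .
\]
The citizens win by Claim~\ref{finish}. Therefore
\[
\liminf V(n,m)\ge\frac{2}{2+\ln(3+2\eps)}-3\eps ,
\]
and we let $\eps\downarrow0$.
\end{proof}

The strategy also works for several prophets, who need not know one another.

\begin{corollary}
With a fixed number $d$ of prophets, $m=o(n)$ and no honesty rule, the citizens can guarantee a winning probability of at least
\[
1-\Big(\frac{\ln3}{2+\ln3}\Big)^d-o(1).
\]
\end{corollary}

\begin{proof}
Each prophet follows the strategy independently, with his own sample. For distinct seats $j_1,\dots,j_d$, the right side of \eqref{change} becomes
\[
\frac{\omega_{j_1}(h)\cdots\omega_{j_d}(h)\,\QQ(h)}{(n-m)\cdots(n-m-d+1)} .
\]
The weights are bounded, so w.h.p.\ the history is regular and no prophet lies in the set $X$ from the proof of Claim~\ref{accept}. By Claim~\ref{survival}, all prophets die before the reports with probability at most $(1-v_0+3\eps)^d+o(1)$. The estimates on $Z$ in Claims~\ref{backlog} and~\ref{accept} apply to each sample, so w.h.p.\ every living prophet reports and is eligible for each $U_i$ larger than $\ell$. Now take $P$ in Claim~\ref{chain} to be the set of living prophets. If $P$ is nonempty, the induction in Claim~\ref{accept} shows that some member of $P$ is accepted. The citizens then win as before. Let $\eps\downarrow0$.
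\end{proof}

\section{Conclusion}
With simultaneous public messages, one prophet gives the citizens a chance bounded away from zero against any fixed proportion of werewolves below $1/(2e)$, although no role is ever disclosed and anyone may lie. When $\sqrt n\ll m\ll n$, the best equilibrium gives them asymptotically between $2/(2+\ln3)$ and $2/3$, with or without the honesty rule. Three questions remain.
\begin{enumerate}
\item \textbf{Exact Value.} Do $V$ and $V^H$ converge in this range, and are their limits equal?
\item \textbf{Critical Proportion.} For which $\rho$ does $V(n,\lfloor\rho n\rfloor)$ stay bounded away from zero?
\item \textbf{Sequential Speech.} Our use of the chain rule requires impostors to write their reports before hearing the prophet. What is the critical number of werewolves when players speak in turn?
\end{enumerate}

\section*{Appendix}

\subsection*{Proof of Claim~\ref{pbe}}
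In a PBE the werewolves play a best response, so the citizens' winning probability is at most the value.

For the converse we use the following theorem of \textit{von Stengel and Koller} (1997). In a finite game between a team with a common payoff, whose members randomize independently, and one adversary with the opposite payoff, every maxmin profile of the team extends to a Nash equilibrium. Here team member $i$ acts for seat $i$ whenever that seat holds a citizen.

Perturb the game by replacing each chosen action, with probability $\theta>0$, by a uniformly random one. The theorem gives an equilibrium of the perturbed game whose payoff is that game's value. By perfect recall we may take it in behavior strategies. As $\theta\to0$ the payoff functions converge uniformly, so the values converge to the original value. A limit point of these equilibria attains this value and is perfect in the sense of \textit{Selten} (1975). Every such equilibrium is sequential (\textit{Kreps and Wilson}, 1982), and hence is a PBE. \qed

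\subsection*{Proof of Claim~\ref{regular}}
Each completed round of Stage 2 removes one member of $L$, $\kappa$ members of $B$ and $1-\kappa$ members of $A$. Comparing with \eqref{counters}, after $t$ rounds we have
\begin{equation}\label{sizes}
|A|-a=\alpha_t-t,\qquad |L|-\ell=\lambda_t-t,\qquad |B|-b=2t-\alpha_t-\lambda_t .
\end{equation}
In a regular history, $A$ and $L$ thus have at least two members at the start of every round, and the second assertion follows.

Let $b_{(t)}$ be the counter $b$ at the start of round $t$, and let $c_t$ be the number of citizens in $B$ when that day's messages are sent. By \eqref{sizes}, $|c_t-b_{(t)}|\le\Delta_{t-1}+m+1$. Under $\QQ$, the number of citizens who join $A$ that day is conditionally binomial with mean $c_t/b_{(t)}$ and variance $O(1)$. The same holds for $L$. Subtract the conditional means to obtain two martingales, and let $\Xi$ be the sum of their largest absolute values. Doob's inequality gives $\EE_\QQ\Xi=O(\sqrt n)$.

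Each werewolf leaves $B$ at most once, and $b_{(t)}$ has order $n$. So for a constant $D$,
\[
\Delta_t\le\Xi+m+\frac Dn\sum_{s<t}(\Delta_s+m+1).
\]
The discrete Gr\"onwall inequality gives $\max_t\Delta_t=O(\Xi+m)$. This has expectation $o(\ell)$, so Markov's inequality proves regularity w.h.p.\ under $\QQ$. Summing \eqref{change} over $j$ gives $\PP(h)=O(\QQ(h))$, so the same holds under $\PP$. \qed

\subsection*{Proof of Claim~\ref{backlog}}
By Claim~\ref{regular}, it suffices to condition on a regular history and on a seat for the prophet that is alive on the reporting day. His suspects are pending players or werewolves, and $m=o(\ell)$. So it is enough to show that w.h.p.\ at most $\ell/2+1$ players are pending at the end of Stage 2.

Suppose first that on some night of Stage 2 nobody was pending, and let $s$ be the last such night. Everyone pending afterwards joined $A$ on one of the days $s,\dots,T$. The number of these arrivals is
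\[
\alpha_T-\alpha_{s-1}\le T-s+1+\ell/2 .
\]
The prophet checked $T-s$ of them on nights $s+1,\dots,T$, leaving at most $\ell/2+1$.

Otherwise he checked a pending player on all $T$ nights. Let $A^*$ be the set of all players who ever belonged to $A$. It is determined by $h$, and
\[
n/5\le|A^*|=a_0+\alpha_T\le a_0+T+\ell/4 .
\]
Since $Z$ is still uniform under our conditioning, $|A^*\cap Z|$ is hypergeometric with mean at least $z/5$. It is therefore at least $a_0$ w.h.p. Members of $Z$ are never pending, so on this event at most $|A^*|-a_0-T\le\ell/4$ pending players remain. \qed

\begin{thebibliography}{99}
\bibitem{AM} Aumann, R. J., and M. Maschler. \textit{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BT} Bi, X., and T. Tanaka. ``Human-Side Strategies in the Werewolf Game Against the Stealth Werewolf Strategy.'' \textit{International Conference on Computers and Games}, Springer, 2016.

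\bibitem{BEM} Braverman, M., O. Etesami, and E. Mossel. ``Mafia: A Theoretical Study of Players and Coalitions in a Partial Information Environment.'' \textit{Annals of Applied Probability} 18 (2008), 825--846.

\bibitem{C} Carminati, L., B. H. Zhang, G. Farina, N. Gatti, and T. Sandholm. ``Hidden-Role Games: Equilibrium Concepts and Computation.'' \textit{ACM Conference on Economics and Computation}, 2024.

\bibitem{Kn} Knight, V. ``Vote-Left: A Deterministic Coordination Strategy for the Faithful in The Traitors.'' arXiv:2605.10233, 2026.

\bibitem{KW} Kreps, D. M., and R. Wilson. ``Sequential Equilibria.'' \textit{Econometrica} 50 (1982), 863--894.

\bibitem{Mi} Migda\l, P. ``A Mathematical Model of the Mafia Game.'' arXiv:1009.1031, 2010.

\bibitem{Se} Selten, R. ``Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games.'' \textit{International Journal of Game Theory} 4 (1975), 25--55.

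\bibitem{SK} von Stengel, B., and D. Koller. ``Team-Maxmin Equilibria.'' \textit{Games and Economic Behavior} 21 (1997), 309--321.

\bibitem{Wa} Wang, S. ``Optimal Strategy in the Werewolf Game: A Theoretical Study.'' arXiv:2408.17177, 2024.

\bibitem{Wi} Wildon, M. ``Knights, Spies, Games and Ballot Sequences.'' \textit{Discrete Mathematics} 310 (2010); arXiv:0903.2869.

\bibitem{EY} Yao, E. ``A Theoretical Study of Mafia Games.'' arXiv:0804.0071, 2008.

\bibitem{JY} Yao, J. ``Strategic Imitation of Public Votes in a Hidden-Role Game.'' arXiv:2612.20800, 2026.
\end{thebibliography}

\end{document}
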